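# KV Cache Replacement as Joint Approximation: If Output and Mass Are Each Compressible, Is the Cache?

Claude

*Autonomous unpublished manuscript*

## Abstract

A compressed KV cache stays accurate under every common append only if it reproduces both the attention output and the softmax normalization mass. We ask whether these can be compressed together whenever each can be compressed alone. They cannot, even for random keys. Take $n$ isotropic keys in dimension $d\asymp\log n$, fixed-norm queries, and values that depend on a few key coordinates. The output needs $O(1)$ rows and the mass needs one, yet a replacement with bounded values can need $n^{1-o(1)}$ rows as the tolerance decreases. We determine the exact error threshold at every exponential row budget. At vanishing tolerance, the optimal exponent is a closed-form function of how long the value map can be run backward under the heat equation. A second construction gives a superpolynomial separation at constant error, over all of query space and with unrestricted replacement values. In both settings, storing output and mass in separate caches removes the gap.

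## 1. Introduction

A compressed cache must work alongside tokens that arrive after compression. Anonymous (2027) splits the error after a common append into a visible output term and a hidden mass term, and gives conditions under which the first controls the second. Attention Matching fits one short cache to both quantities (Zweiger et al., 2026).

This decomposition raises a question about size. Suppose one short cache reproduces the output and another reproduces the mass. Must some short cache reproduce both? The lower bounds we know of make one of the two quantities hard by itself: either the output (Liberty et al., 2026; Haverbeck et al., 2026) or the mass (He & Yu, 2026a;b). They leave open whether a replacement costs only the sum, or perhaps the product, of the two separate budgets.

We show that nearly the whole cost can come from making the same rows do both jobs. On the query sphere, the rows of an isotropic cache share a Gaussian factor. The factor cancels from the output, but it is needed to keep the mass constant, and reproducing it takes exponentially many rows.

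**Contributions.**

- **Sharp replacement law.** For isotropic caches, the error threshold at each exponential budget is the value of a variational problem that does not involve $d$ (Theorem 1). The converse allows arbitrary synthetic keys and weights.
- **Backward-heat exponent.** We solve this problem at vanishing error (Theorem 2). For a binary feature at tolerance $.01$, the output takes two rows, the mass takes one, and both together can take more than $n^{.4}$ (Corollary 1).
- **Unrestricted separation.** Output and mass can each take $\operatorname{poly}(\ell)$ rows uniformly over all queries, while every replacement takes $2^{\Omega(\sqrt\ell)}$ rows, whatever its values (Theorem 3).

## 2. Output and mass under a common append

A *cache* is a finite nonempty list of rows $(w_i,k_i,v_i)$ with weights $w_i>0$. Its *response* to a query $q$ is the pair $(S,A)$, where

$$S(q)=\sum_iw_ie^{q^\top k_i},\qquad N(q)=\sum_iw_ie^{q^\top k_i}v_i,\qquad A(q)=\frac{N(q)}{S(q)}.$$

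Fix a compact convex value set $\mathcal V$ of Euclidean diameter $D>0$. A cache is *admissible* if its values lie in $\mathcal V$. The largest discrepancy between two responses after a common append is

$$\Delta\big((S,A),(\widehat S,\widehat A)\big)=\frac1D\sup_{G\ge0,\ v\in\mathcal V}\left\|\frac{SA+Gv}{S+G}-\frac{\widehat S\widehat A+Gv}{\widehat S+G}\right\|.$$

Write $\delta=\|\widehat A-A\|/D$ and $\eta=\log(\widehat S/S)$. The following is a form of known bounds (Anonymous, 2027; He & Yu, 2026a).

**Lemma 1 (Two error channels).** *If $A\in\mathcal V$, then*

$$\max\{\delta,\ \tfrac12\tanh(|\eta|/4)\}\le\Delta\le\delta+|\eta|/4. \tag{1}$$

*In particular, $\Delta\le\epsilon<1/2$ implies $e^{|\eta|}\le K_\epsilon:=\left(\frac{1+2\epsilon}{1-2\epsilon}\right)^2$.*

The upper bound does not require $\widehat S$ and $\widehat A$ to come from the same rows. A decoder can read the output from one cache and the mass from another, then combine them with new tokens as in blockwise attention (Ye et al., 2025). Its budget is the sum of the two separate budgets. We now determine what a single cache costs.

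## 3. Sharp replacement rates for isotropic caches

Fix $r\ge1$, $c\in(0,1)$, and a measurable value map $f:\mathbb R^r\to\mathcal V$. Put

$$\mu_c=\frac{c^2}{1-c^2},\qquad R_c=\tfrac12\log(1+\mu_c),\qquad n=\lceil e^{Rd}\rceil\quad\text{for a fixed }R>R_c.$$

Let $q,x_1,\dots,x_n$ be independent and uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$. Let $\Pi$ select the first $r$ coordinates, and write $z=\Pi q$. The *isotropic cache* $M_d$ has equal weights and

$$k_i=\frac{c}{1-c^2}\,x_i,\qquad v_i=f(\Pi x_i).$$

Here $c$ is the typical cosine between a query and an attended key. Since $\Delta$ is invariant under a common rescaling of masses, we choose the weights so that $\mathbb ES(q)=1$. "With high probability" refers to the draw of $M_d$ as $d\to\infty$, with all other parameters fixed.

Let $W$ be a standard Gaussian vector in $\mathbb R^r$, and define

$$H_tg(z)=\mathbb E\,g(z+\sqrt t\,W),\qquad a(z)=(H_{1-c^2}f)(cz).$$

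**Proposition 1 (Each channel is cheap).** *We have $S(q)\to1$ and $A(q)-a(z)\to0$ in probability. For any $\epsilon,\alpha>0$, with high probability, both of the following hold outside a fraction $\alpha$ of queries:*

- *A one-row cache has $|\eta|\le\epsilon$.*
- *An admissible cache whose size does not depend on $d$ has $\delta\le\epsilon$.*

### The error threshold at each budget

An *$(\epsilon,\alpha)$-replacement* is an admissible cache whose response is within $\Delta$-distance $\epsilon$ of that of $M_d$ outside a fraction $\alpha$ of queries. It may depend on $M_d$ arbitrarily, and its keys and weights are unrestricted.

Let $C$ range over admissible caches of any size with keys in $\mathbb R^r$, and set

$$\mathcal E_L(\mu)=\inf_C\max_{\|z\|\le L}\Delta\Big(\big(1,a(z)\big),\big(e^{-\mu\|z\|^2/2}S_C(z),A_C(z)\big)\Big),\qquad \mathcal E(\mu)=\sup_L\mathcal E_L(\mu). \tag{2}$$

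**Theorem 1 (Sharp replacement law).** *Let $\mu>0$ and $0<\epsilon<1/2$.*

*(i) If $\epsilon>\mathcal E(\mu)$, then for every $\alpha>0$, with high probability $M_d$ has an $(\epsilon,\alpha)$-replacement with at most $(1+\mu)^{d/2}$ rows.*

*(ii) If $\epsilon<\mathcal E(\mu)$, then for some $\alpha>0$, with high probability it has no such replacement.*

**Why the budget buys a Gaussian factor.** Fix the direction of the last $d-r$ query coordinates. Their length is about $\sqrt d-\|z\|^2/(2\sqrt d)$, so each row contributes a term proportional to $\exp(u^\top z-b\|z\|^2/2)$. We call $b$ its *curvature*. Large curvature requires either a key well aligned with a random direction or a very long key. The row budget limits alignment. Long keys make the mass fluctuate under small rotations of the query, which Lemma 1 forbids. These two facts bound the curvature of attended rows by $\mu+o(1)$, and random keys attain that bound. Appendices A.4–A.6 give the proof.

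### The backward-heat exponent

Define the *backward lifetime* of the value map by

$$\tau=\sup\{t\ge0:\ f=H_tg\text{ a.e. for some measurable }g:\mathbb R^r\to\mathcal V\}.$$

Let $m_d(\epsilon)$ be the least size of an $(\epsilon,\epsilon)$-replacement.

**Theorem 2 (Exponent at vanishing error).** *Put*

$$R_*=\frac12\log\frac{1+\tau}{1+\tau-c^2}, \tag{3}$$

*with $R_*=0$ if $\tau=\infty$. For every $\gamma>0$ and all sufficiently small $\epsilon>0$, with high probability*

$$\left|d^{-1}\log m_d(\epsilon)-R_*\right|\le\gamma.$$

For example, if $\mathcal V=[-1,1]$ and $f(y)=\rho\cos(sy)$ with $0<\rho\le1$ and $s>0$, then $\tau=2s^{-2}\log(1/\rho)$. The replacement uses the spare value range to sharpen its values and compensate for having fewer keys.

Reweighted uniform subsampling succeeds at every exponent above $R_c$, because the subsample is itself an isotropic cache. Thus synthesis improves on this exponent exactly when $\tau>0$.

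**Corollary 1 (Nearly maximal separation).**

*(i) Suppose $f$ is not a.e. equal to a real-analytic function. Then $R_*=R_c$, however large the fixed set $\mathcal V$ is. For any $\gamma>0$, taking $R$ close to $R_c$ and $\epsilon$ small gives $m_d(\epsilon)\ge n^{1-\gamma}$ with high probability.*

*(ii) Let $r=1$, $\mathcal V=[0,1]$, $f(y)=\mathbf 1[y>0]$, and $R_c<R\le1.02R_c$. For every sufficiently small $\alpha>0$, with high probability, two rows give $\delta\le.01$ and one row gives $|\eta|\le.01$ outside a fraction $\alpha$ of queries. Every $(.01,\alpha)$-replacement nevertheless has more than $n^{.4}$ rows.*

## 4. Does the gap survive unrestricted queries and values?

Section 3 uses both the query sphere and the bound on replacement values. Without that bound, a zero-key row could carry the mass while finitely many rows of tiny weight and huge value approximate $a$ on a ball. A different source cache separates the budgets without either restriction.

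**Theorem 3 (Unrestricted separation).** *Let $\mathcal V=[0,1]$. For every $\ell\ge1$ and $\epsilon\in(0,1)$, there is a cache in dimension $d=\ell(\ell+1)$ with values in $\{0,1\}$ such that:*

*(i) An admissible cache with $\operatorname{poly}(\ell/\epsilon)$ rows has $\delta\le\epsilon$ at every $q\in\mathbb R^d$.*

*(ii) A cache with $\operatorname{poly}(\ell/\epsilon)$ rows has $|\eta|\le\epsilon$ at every $q\in\mathbb R^d$.*

*(iii) Any cache with arbitrary real values and $\Delta\le.025$ at every query has $2^{\Omega(\sqrt\ell)}$ rows. The implied constant is absolute.*

**Why the mass requirement creates a rank bound.** A ratio of short exponential sums can test whether two sets intersect. Once the denominator is required to stay nearly constant on those inputs, the numerator must perform the test alone. An $m$-term numerator gives a matrix of rank at most $m$, whereas set intersection has large approximate rank. The main work is to realize this with positive weights and a mass that is compressible at every query (Appendices A.8–A.9).

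Part (iii) counts only numerator terms. It therefore also applies when numerator and denominator are stored as separate exponential sums. On these instances, storing $(A,S)$ separately is superpolynomially cheaper than storing $(N,S)$ separately.

## Related Work

The question comes from the two-term append identity of Anonymous (2027), whose mass envelope is due to Yang & Li (2026). He & Yu (2026a) define the append metric and prove continuous-width lower bounds for families with constant output. He & Yu (2026b) give finite-horizon bit bounds for such families. Liberty et al. (2026) and Haverbeck et al. (2026) bound the cost of approximating the output. For the caches of Section 3, any row lower bound based on output alone or mass alone is $O(1)$. The nearest separation we know is that of Usami et al. (2026), who show that exactly fusing many heads can take exponentially many atoms. Our separations concern the two channels of one head and hold at constant error.

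Several ingredients are classical. Lemma 2 is a soft-covering argument (Wyner, 1975; Chatterjee & Diaconis, 2018), in the exponential regime studied for associative memories by Lucibello & Mézard (2024). Lemma 3 is in the spirit of Widder's (1944) representation of positive temperatures. Theorem 3 uses the quadratic lift of Lovász & Schrijver (1991), random algebraic tests in the style of Arora et al. (1998), and Razborov's (2003) disjointness bound. Sanford et al. (2023) previously used disjointness for transformer lower bounds.

## Limitations

Theorems 1–2 are asymptotic and assume isotropic keys, fixed-norm queries, and a value map of fixed input dimension. The exceptional fraction $\alpha$ in the converse is not explicit. Theorem 3 uses a constructed weighted cache with large keys, and we do not claim that its exponent is optimal. All results count rows in one head and allow appends of arbitrary mass. They are not bit lower bounds, and we have not measured the gap in trained models.

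## Conclusion

Compressible output and compressible mass do not imply a small replacement cache. For isotropic caches, the joint cost follows an exact law whose vanishing-error exponent is set by the backward lifetime of the values. The gap persists for unrestricted queries and values, and it disappears when output and mass use different rows.

## References

Anonymous. KV cache compression as state substitution: When does KV compression yield a reliable replacement for the full cache? Under review at ICLR, 2027.

S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3), 1998.

G. Camilli. Origin of the scaling constant $d=1.7$ in item response theory. *Journal of Educational and Behavioral Statistics*, 19(3), 1994.

S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 28(2), 2018.

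L. Haverbeck, C. Amo Alonso, A. F. Posada-Moreno, S. Trimpe, and M. Pavone. The risk of KV cache compression. arXiv:2607.01520, 2026.

J. He and D. Yu. Append-observational geometry and nonlinear widths of softmax attention states. arXiv:2611.38381, 2026a.

J. He and D. Yu. Finite-horizon observability and streaming complexity of softmax attention. arXiv:2612.10650, 2026b.

E. Liberty, A. Andoni, and E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602, 2026.

L. Lovász and A. Schrijver. Cones of matrices and set-functions and 0–1 optimization. *SIAM Journal on Optimization*, 1(2), 1991.

C. Lucibello and M. Mézard. Exponential capacity of dense associative memories. *Physical Review Letters*, 132, 2024.

A. A. Razborov. Quantum communication complexity of symmetric predicates. *Izvestiya: Mathematics*, 67(1), 2003.

C. Sanford, D. Hsu, and M. Telgarsky. Representational strengths and limitations of transformers. In *NeurIPS*, 2023.

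A. A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 40(6), 2011.

H. Usami, K. Hara, A. Tsuboi, and N. Matsuda. Exact fusion of softmax attention heads can require exponentially many atoms. arXiv:2611.02943, 2026.

D. V. Widder. Positive temperatures on an infinite rod. *Transactions of the AMS*, 55, 1944.

A. D. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21(2), 1975.

C. Yang and X. Li. Beyond sparse weights: When is attention compressible? arXiv:2608.21541, 2026.

Z. Ye et al. FlashInfer: Efficient and customizable attention engine for LLM inference serving. In *MLSys*, 2025.

A. Zweiger, X. Fu, H. Guo, and Y. Kim. Fast KV compaction via attention matching. arXiv:2602.16284, 2026.

## Appendix A. Proofs for joint approximation

### A.1. Conventions and the two error channels

Write $B_L=\{z\in\mathbb R^r:\|z\|\le L\}$, and let $\Phi$ be the standard normal distribution function. A *positive sum* is a finite sum of exponentials of affine functions. Each term specifies the weight and key of a row. The distance $\Delta$ satisfies the triangle inequality, being a supremum of norms of differences.

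**Proof of Lemma 1.** With $\lambda=S/(S+G)$ and $\widehat\lambda=\widehat S/(\widehat S+G)$, the post-append difference is

$$\widehat\lambda(\widehat A-A)+(\widehat\lambda-\lambda)(A-v).$$

Differentiation gives $\sup_G|\widehat\lambda-\lambda|=\tanh(|\eta|/4)$, attained at $G=(S\widehat S)^{1/2}$. This proves the upper bound. Taking $G=0$ gives $\Delta\ge\delta$. Subtracting the displayed expressions for two appended values at distance $D$ gives $|\widehat\lambda-\lambda|\le2\Delta$. ∎

The triangle inequality and (1) imply

$$|\mathcal E_L(\mu)-\mathcal E_L(\mu')|\le L^2|\mu-\mu'|/8. \tag{4}$$

### A.2. The limiting response

**Lemma 2.** *Let $\beta=c/(1-c^2)$, $Z_d=\mathbb Ee^{\beta q^\top x_1}$, and $n=\lceil e^{Rd}\rceil$ with $R>R_c$. For bounded measurable $\psi:\mathbb R^r\to\mathbb R$,*

$$\frac1{nZ_d}\sum_{i=1}^ne^{\beta q^\top x_i}\psi(\Pi x_i)-(H_{1-c^2}\psi)(cz)\longrightarrow0$$

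*in probability, jointly in the query and keys.*

**Proof.** Condition on $q$. Let $P_q$ have density $\Lambda(x)=e^{\beta q^\top x}/Z_d$ relative to the uniform law. Under $P_q$, the cosine $t=q^\top x/d$ has density proportional to $e^{\beta dt}(1-t^2)^{(d-3)/2}$. The function $\beta t+\frac12\log(1-t^2)$ has its unique maximum at $c$. Laplace's method gives $t\to c$ in probability and $d^{-1}\log Z_d\to\beta c-R_c$. Hence $d^{-1}\log\Lambda\to R_c$ in $P_q$-probability.

Choose $R'\in(R_c,R)$ and discard the terms with $\Lambda>e^{R'd}$. Their expected absolute contribution to the average is at most $\|\psi\|_\infty P_q(\Lambda>e^{R'd})=o(1)$. The remaining average has variance at most $\|\psi\|_\infty^2e^{R'd}/n=o(1)$. So the original average differs from $\mathbb E_{P_q}\psi(\Pi x)$ by $o(1)$ in probability.

Write $x=tq+\sqrt{1-t^2}\,x'$. Then $x'$ is independent of $t$ and uniform on the radius-$\sqrt d$ sphere in $q^\perp$. Its projection $\Pi x'$ has the law of $(I-zz^\top/d)^{1/2}W_d$, where $W_d$ has density proportional to $(1-\|y\|^2/d)_+^{(d-r-3)/2}$. By Scheffé's lemma, $W_d\to W$ in total variation. The law of $\Pi x$ therefore approaches that of $cz+\sqrt{1-c^2}\,W$ in total variation, uniformly for bounded $z$. Finally, $z$ is tight because $\mathbb E\|z\|^2=r$. ∎

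### A.3. When the reduced error vanishes

**Lemma 3.** *For $\mu>0$, we have $\mathcal E(\mu)=0$ if and only if $a=H_{1/\mu}g$ for some measurable $g:\mathbb R^r\to\mathcal V$.*

**Proof.** If $U$ is centered Gaussian with covariance $\mu I$, completing the square gives

$$\mathbb Ee^{U^\top z}=e^{\mu\|z\|^2/2},\qquad \mathbb E\big[e^{U^\top z}g(U/\mu)\big]=e^{\mu\|z\|^2/2}H_{1/\mu}g(z). \tag{5}$$

Suppose $a=H_{1/\mu}g$. Approximate $(U,g(U/\mu))$ almost surely by finitely valued pairs $(U_j,V_j)$ with $\|U_j\|\le\|U\|$ and $V_j\in\mathcal V$. Their laws define admissible caches. By dominated convergence, the masses and numerators converge to the expressions in (5), uniformly on each ball. Thus $\mathcal E(\mu)=0$.

Conversely, choose $C_j$ with error below $1/j$ on $B_j$. By Lemma 1, pointwise,

$$S_{C_j}(z)\to e^{\mu\|z\|^2/2},\qquad N_{C_j}(z)\to e^{\mu\|z\|^2/2}a(z).$$

The total weight $S_{C_j}(0)$ tends to one. Draw a key–value pair $(U_j,V_j)$ from $C_j$ in proportion to its weight. For each $z$, the moments $\mathbb Ee^{U_j^\top z}$ are bounded in $j$. Hence the pairs are tight, and the bound at $2z$ makes $e^{U_j^\top z}$ uniformly integrable.

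A subsequential limit $(U,V)$ therefore has $V\in\mathcal V$, $\mathbb Ee^{U^\top z}=e^{\mu\|z\|^2/2}$, and $\mathbb E[e^{U^\top z}V]=e^{\mu\|z\|^2/2}a(z)$. Thus $U$ is centered Gaussian with covariance $\mu I$. Put $g(y)=\mathbb E[V\mid U=\mu y]$, which lies in $\mathcal V$ by convexity, and apply (5). ∎

**Proof of Proposition 1.** Apply Lemma 2 to $\psi=1$ and to each coordinate of $f$. Markov's inequality converts this joint convergence into a statement about all but a small fraction of queries, holding with high probability over the cache. A zero-key row of unit weight then matches the mass.

Since $a=H_{1/\mu_c}[f(c\,\cdot)]$, Lemma 3 supplies a fixed admissible cache whose output approximates $a$ uniformly on $B_L$. Pad its keys with zeros, and choose $L$ using $\Pr(\|z\|>L)\le r/L^2$. ∎

### A.4. Attaining the threshold

**Proof of Theorem 1(i).** Choose $L$ with $r/L^2\le\alpha/2$. By (4), there are $\mu_1\in(0,\mu)$ and an admissible $C$ whose error in (2), with parameter $\mu_1$, is strictly below $\epsilon$.

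Choose $c_1$ with $\mu_1<\mu_{c_1}<\mu$, and define $s>0$ by $\mu_1=c_1^2/(1-c_1^2+s)$. For $\psi(y)=e^{-\|y\|^2/(2s)}$, the function $(H_{1-c_1^2}\psi)(c_1z)$ is a positive constant times $e^{-\mu_1\|z\|^2/2}$.

Apply Lemma 2 with $c_1$ and an exponent strictly between $R_{c_1}$ and $\frac12\log(1+\mu)$. Fixing suitable realizations and rescaling gives positive sums $F_d$ with $o((1+\mu)^{d/2})$ terms such that

$$F_d(q)-e^{-\mu_1\|z\|^2/2}\to0$$

in probability over $q$.

Pair every term of $F_d$ with every row of $C$: multiply the weights, add the keys after zero-padding, and keep the value from $C$. The resulting admissible cache has response $(F_d(q)S_C(z),A_C(z))$ and fits the budget for large $d$. By (1), its distance from $(1,a(z))$ is below a fixed number smaller than $\epsilon$, outside a fraction $\alpha/2+o(1)$ of queries. Proposition 1 and the triangle inequality finish the proof. ∎

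### A.5. A curvature bound from bounded mass

Write $q=(z,\varrho\omega)$, where $\varrho=\sqrt{d-\|z\|^2}$ and $\omega$ is a uniform unit vector independent of $z$. For a key $k_i=(u_i,y_i)$, define

$$b_i=\frac{y_i^\top\omega}{\sqrt d},\qquad \sigma_i=\frac{\|y_i-(y_i^\top\omega)\omega\|}{\sqrt d}.$$

**Lemma 4.** *Consider deterministic caches with at most $(1+\mu)^{d/2}$ rows, along a sequence $d\to\infty$. Suppose $\Pr(\widehat S(q)\in[1/K,K])\to1$ for a fixed $K$. Given $q$, draw a row $J$ according to its attention probability. Then for every $\mu'>\mu$,*

$$\Pr(b_J\notin[-1,\mu'])\to0.$$

**Proof.** *Alignment.* Fix $\nu\in(\mu,\mu')$. For $y_i\ne0$, the squared sine of its angle with $\omega$ has law $\operatorname{Beta}(p,1/2)$, where $p=(d-r-1)/2$. Rescaling the beta integral shows that its distribution function at $x$ is at most $x^p$. Hence $\Pr(b_i^2>\nu\sigma_i^2)\le(1+\nu)^{-p}$, which also holds if $y_i=0$. By a union bound, with probability tending to one,

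$$\sigma_i\ge|b_i|/\sqrt\nu\quad\text{for every }i. \tag{6}$$

*Rotation.* Fix $s>0$. Given $(q,J)$, draw a uniform unit vector $\xi\perp\omega$ in $\mathbb R^{d-r}$ and put

$$\omega'=\sqrt{1-s^2/d}\;\omega+\frac{s}{\sqrt d}\,\xi,\qquad q'=(z,\varrho\omega').$$

By rotation invariance, $q'$ has the same law as $q$. For $Y=e^{k_J^\top(q'-q)}$, direct substitution gives

$$\log Y=\frac{\varrho}{\sqrt d}\,(s\sigma_JX-h_db_J),\qquad h_d=d\big(1-\sqrt{1-s^2/d}\big)\to\frac{s^2}2. \tag{7}$$

Here $X$ is $\sqrt d$ times the coordinate of $\xi$ along the part of $y_J$ perpendicular to $\omega$. If that part vanishes, use any perpendicular direction. The variable $X$ is independent of $(q,J)$ and is asymptotically standard normal.

By the choice of $J$, we have $\mathbb E[Y\mid q,\xi]=\widehat S(q')/\widehat S(q)$. The event $\mathcal G$ that both masses lie in $[1/K,K]$ therefore satisfies

$$\Pr(\mathcal G)\to1,\qquad \mathbb E[Y\mathbf 1_{\mathcal G}]\le K^2. \tag{8}$$

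We may also restrict to (6) and $\|z\|\le d^{1/4}$, losing probability $o(1)$.

*Upper tail.* Fix $x>0$ and take $s=x/\sqrt\nu$. When $b_J>\mu'$ and $X>x$, equations (6)–(7) give $\log Y\ge\mu'x^2/(2\nu)-o(1)$. Independence and (8) imply

$$\limsup_d\Pr(b_J>\mu')\le\frac{K^2e^{-\mu'x^2/(2\nu)}}{\Phi(-x)}.$$

The right side tends to zero as $x\to\infty$, because $\mu'>\nu$.

*Lower tail.* For any fixed $s$, the conditions $b_J<-1$ and $X\ge0$ give $\log Y\ge s^2/2-o(1)$. Thus $\limsup_d\Pr(b_J<-1)\le2K^2e^{-s^2/2}$. Let $s\to\infty$. ∎

### A.6. The converse

**Proof of Theorem 1(ii).** Choose $\epsilon<\epsilon_1<\min\{\mathcal E(\mu),1/2\}$. By (4), there are $L$ and $\mu'>\mu$ with $\mathcal E_L(\mu')>\epsilon_1$.

It suffices to find $\alpha>0$ such that, for large $d$, every admissible cache within the budget is farther than $\epsilon_1$ from $(1,a(z))$ on more than a fraction $2\alpha$ of queries. Indeed, with high probability the source is within $\epsilon_1-\epsilon$ of that response outside a fraction $\alpha$.

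Suppose no such $\alpha$ exists. Along a subsequence, there are then admissible caches within the budget that are within $\epsilon_1$ of $(1,a(z))$ with probability tending to one. Lemma 1 verifies the mass hypothesis of Lemma 4.

*Fixing a direction.* By Lemma 4 and averaging, we can fix $\omega=\omega_d$ so that two conditional quantities tend to zero: the exceptional probability, and the expected attention share of rows with $b_i\notin[-1,\mu']$. Delete those rows. Their identity does not depend on $z$, and some row remains for large $d$.

Deleting a share $p$ changes the output by at most $pD$ and the log-mass by $\log(1-p)$. Also, the density of $z$ is bounded below on $B_{L+3}$, uniformly for large $d$. The remaining cache therefore has error at most $\epsilon_1+o(1)$ on $B_{L+3}\setminus E_d$, for a set $E_d$ of Lebesgue measure $o(1)$.

*Reducing the dimension.* Uniformly over the remaining rows and $z\in B_{L+3}$,

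$$q^\top k_i=b_id+u_i^\top z-b_i\|z\|^2/2+O(1/d).$$

Absorb $e^{b_id}$ into the weight. Since $b_i\le\mu'$,

$$e^{-b_i\|z\|^2/2}=e^{-\mu'\|z\|^2/2}\;\mathbb E\,e^{\sqrt{\mu'-b_i}\,W^\top z}.$$

Approximate the expectation by a positive sum with relative error at most $1/d$ on the ball, giving every new row the value $v_i$. Multiplying each row's contribution by a uniform factor $1+o(1)$ changes log-mass and output by $o(1)$. We obtain admissible caches $C_d$ in $\mathbb R^r$ with

$$\Delta\Big(\big(1,a(z)\big),\big(e^{-\mu'\|z\|^2/2}S_{C_d}(z),A_{C_d}(z)\big)\Big)\le\epsilon_1+o(1)\quad\text{on }B_{L+3}\setminus E_d. \tag{9}$$

*Removing the exceptional set.* Lemma 1 gives a constant $K_1$ with $K_1^{-1}\le S_{C_d}\le K_1$ on the set in (9). For large $d$, every point of $B_{L+2}$ is the midpoint of two points in that set. Convexity gives $S_{C_d}\le K_1$ throughout $B_{L+2}$.

Since $|t|\le e^t+e^{-t}$, the rows of $C_d$ satisfy, for $z\in B_{L+1}$ and each coordinate $j$,

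$$\sum_iw_i|k_{ij}|e^{k_i^\top z}\le S_{C_d}(z+e_j)+S_{C_d}(z-e_j)\le2K_1.$$

The values are bounded, so $S_{C_d}$ and $N_{C_d}$ are uniformly Lipschitz there. Every point of $B_L$ is within $o(1)$ of a point satisfying (9), where the mass is at least $K_1^{-1}$. The function $a$ is continuous. Hence (9) extends to all of $B_L$, giving $\mathcal E_L(\mu')\le\epsilon_1$, a contradiction. ∎

### A.7. The exponent and the binary feature

**Proof of Theorem 2.** Rescaling the argument in Lemma 3 shows that $\mathcal E(\mu)=0$ exactly when

$$H_{1-c^2}f=H_{c^2/\mu}\,g$$

for some $\mathcal V$-valued $g$. Put $t=c^2/\mu-(1-c^2)$. If $t\le0$, take $g=H_{-t}f$. If $t>0$, injectivity of Gaussian convolution on bounded functions makes the condition equivalent to $f=H_tg$ a.e.

The times admitting such a representation form an interval starting at zero, by the semigroup property and convexity of $\mathcal V$. Thus $\mathcal E(\mu)=0$ for $\mu>\mu_*$ and $\mathcal E(\mu)>0$ for $0<\mu<\mu_*$, where

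$$\mu_*=\frac{c^2}{1-c^2+\tau},\qquad \tfrac12\log(1+\mu_*)=R_*.$$

For the upper bound, apply Theorem 1(i) just above $\mu_*$. If $\mu_*>0$, apply part (ii) just below it, and take $\epsilon$ smaller than both the tolerance and the exceptional fraction there. If $\mu_*=0$, the lower bound is trivial. ∎

**Proof of Corollary 1.** For bounded $g$ and $t>0$, the function $H_tg$ is real-analytic. Hence $\tau=0$ in part (i), and Theorem 2 applies.

In part (ii), $a(z)=\Phi(\sqrt{\mu_c}\,z)$. We use the classical bound $\sup_s|\Phi(s)-(1+e^{-1.702s})^{-1}|<.01$ (Camilli, 1994). Two unit-weight rows with keys $0$ and $1.702\sqrt{\mu_c}\,e_1$ and values $0$ and $1$ therefore match the output. Proposition 1 handles the mass.

Put $L=2/\sqrt{\mu_c}$. Since values are nonnegative, Cauchy–Schwarz gives $N_C(0)^2\le N_C(L)N_C(-L)$. If $C$ has error at most $\epsilon<1/2$ in (2), Lemma 1 yields

$$K_\epsilon^{-2}(1/2-\epsilon)^2\le K_\epsilon^2\,e^{4\mu/\mu_c}\big(\Phi(-2)+\epsilon\big).$$

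At $\epsilon=.01$, and at slightly larger tolerances, this requires $e^{4\mu/\mu_c}>5.3$. Since $e^{1.64}<5.2$, we have $\mathcal E(.41\mu_c)>.01$. Theorem 1(ii) excludes the budget

$$(1+.41\mu_c)^{d/2}\ge e^{.41R_cd}>n^{.4},$$

where the last inequality holds for large $d$. ∎

### A.8. A short positive sum that detects Boolean inputs

Auxiliary symbols in the last two subsections are local to them.

**Lemma 5.** *Let $\kappa,\vartheta\in(0,1/8]$. There are a polytope $\mathcal P$ of symmetric $\ell\times\ell$ matrices with entries in $[0,1]$ and a positive sum $Q$, with $\operatorname{poly}(\ell/(\kappa\vartheta))$ inequalities and terms, such that:*

*(a) $Q\le1+\kappa$ on $\mathcal P$.*

*(b) For every $u\in\{0,1\}^\ell$, we have $uu^\top\in\mathcal P$ and $Q(uu^\top)\ge1$.*

*(c) If $Y\in\mathcal P$ has a diagonal entry in $[\vartheta,1-\vartheta]$, then $Q(Y)\le\kappa$.*

**Proof.** *Test vectors.* Put $T=\lceil8/\kappa\rceil$ and $h=1/\lceil4/\vartheta\rceil$. For a symmetric matrix $\Sigma$ with some $\Sigma_{ii}\ge\vartheta/2$, define

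$$E_\Sigma=\{\xi\in\{1,\dots,T\}^\ell:\ |\xi^\top\Sigma\xi|\le h^2\}.$$

A quadratic bounded by $h^2$ in absolute value at three distinct integers has leading coefficient at most $2h^2$, by divided differences. Since $2h^2<\vartheta/2$, each line in direction $i$ contains at most two points of $E_\Sigma$. Its density is thus at most $2/T\le\kappa/4$.

The set $E_\Sigma$ is determined by the signs of $2T^\ell$ affine functions of $\Sigma$. There are therefore at most $(4T^\ell+1)^{\ell^2}$ distinct sets. Hoeffding's inequality and a union bound give a list $\xi_1,\dots,\xi_s$, with $s=O(\kappa^{-2}\ell^3\log T)$, of which at most a fraction $\kappa/2$ lies in any such $E_\Sigma$.

*The polytope.* For symmetric $Y$, put $x=\operatorname{diag}Y$ and $\Sigma=Y-xx^\top$. The functions

$$\sigma_{j,y}(Y)=\xi_j^\top Y\xi_j-2y\,\xi_j^\top x+y^2=\xi_j^\top\Sigma\xi_j+(\xi_j^\top x-y)^2$$

are affine in $Y$. Define $\mathcal P$ by the entry bounds and the constraints $\sigma_{j,y}\ge0$ for all $j$ and $y\in h\mathbb Z\cap[0,T\ell]$. Choosing the grid point nearest $\xi_j^\top x$ shows that $\xi_j^\top\Sigma\xi_j\ge-h^2$ on $\mathcal P$.

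*The sum.* With $y$ ranging over integers, set

$$Q(Y)=\frac1s\sum_{j=1}^s\sum_{y=0}^{T\ell}e^{-\Lambda\sigma_{j,y}(Y)},\qquad\text{where }(T\ell+1)e^{-\Lambda h^2}\le\kappa/2.$$

On $\mathcal P$, every exponential is at most one. Call $(j,y)$ *active* if $\sigma_{j,y}\le h^2$. Inactive terms contribute at most $\kappa/2$ in total. An active term has $|\xi_j^\top\Sigma\xi_j|\le h^2$ and $(\xi_j^\top x-y)^2\le2h^2<1/4$. Each $j$ therefore has at most one active term, proving (a).

For $Y=uu^\top$, we have $\Sigma=0$, so all constraints hold, and $y=\xi_j^\top u$ gives $\sigma_{j,y}=0$. This proves (b). In (c), some $\Sigma_{ii}=x_i(1-x_i)$ is at least $\vartheta/2$. At most a fraction $\kappa/2$ of the indices $j$ then have an active term, so $Q\le\kappa$. ∎

### A.9. The unrestricted separation

**Proof of Theorem 3.** Put $\kappa=\min\{\epsilon/6,10^{-3}\}$, $L=\log(2\ell/\kappa)$, and $\vartheta=\kappa/(2\ell L)$. Take $\mathcal P$ and $Q$ from Lemma 5.

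A query is a pair $q=(Y,Y')$ of symmetric matrices. Let $x\in\mathbb R^{2\ell}$ concatenate their diagonals. For $u\in\{0,1\}^{2\ell}$, let $\chi(u)=1$ if $u_i=u_{\ell+i}=1$ for some $i\le\ell$, and let $\chi(u)=0$ otherwise. Define

$$\Gamma=Q(Y)Q(Y'),\qquad P=\sum_{i=1}^\ell e^{4L(x_i+x_{\ell+i}-3/2)},\qquad \pi=\frac P{1+P},$$

$$\lambda_u=e^{-L\sum_i[u_i(1-x_i)+(1-u_i)x_i]},\qquad \Psi=\sum_u\lambda_u,\qquad \Psi_1=\sum_u\chi(u)\lambda_u.$$

*Estimates on the polytope.* We claim that on $\mathcal P^2$,

$$|\Gamma\Psi-\Gamma|<3\kappa,\qquad |\Gamma\Psi_1-\Gamma\pi|<3\kappa. \tag{10}$$

There $\Gamma\le(1+\kappa)^2$, and convexity of each factor gives

$$\Psi=\prod_i\big(e^{-Lx_i}+e^{-L(1-x_i)}\big)\le(1+e^{-L})^{2\ell}\le e^\kappa.$$

If some $x_i\in[\vartheta,1-\vartheta]$, then $\Gamma\le\kappa(1+\kappa)$ and (10) follows.

Otherwise $x$ is coordinatewise within $\vartheta$ of a Boolean vector $u$. Then $e^{-\kappa}\le\lambda_u\le1$, and the other terms of $\Psi$ total at most $e^\kappa-e^{-\kappa}\le2.01\kappa$. Hence $|\Psi-1|$ and $|\Psi_1-\chi(u)|$ are at most $2.01\kappa$. Moreover, $P\ge e^L$ if $\chi(u)=1$, and $P\le\ell e^{-L}$ otherwise. Thus $|\pi-\chi(u)|\le\kappa/2$, and (10) again follows.

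*Extension to all queries.* Write $\mathcal P^2=\{q:\phi_j(q)\ge0,\ j\le J\}$ using its affine constraints, and put

$$B=1+\frac\kappa J\sum_{j=1}^Je^{-\Lambda'\phi_j}.$$

For every $\Lambda'>0$, we have $1\le B\le1+\kappa$ on $\mathcal P^2$. By continuity, (10) holds on an open neighborhood of this polytope.

The function $\max_j(-\phi_j)$ is positive off the polytope. It grows at least linearly at infinity, because the polytope is nonempty and bounded. Outside the neighborhood it is therefore at least $c_0(1+\|q\|)$ for some $c_0>0$. Both left sides of (10) are at most $\Gamma(1+\Psi)\le e^{C_0(1+\|q\|)}$ for some $C_0$. For sufficiently large $\Lambda'$, we obtain

$$|\Gamma\Psi-\Gamma|\le3\kappa B,\qquad |\Gamma\Psi_1-\Gamma\pi|\le3\kappa B\qquad\text{on }\mathbb R^d. \tag{11}$$

*The source and its two short caches.* Give the terms of $B$ value zero and the terms of each $\Gamma\lambda_u$ value $\chi(u)$. This defines the source, with

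$$S=B+\Gamma\Psi,\qquad N=\Gamma\Psi_1.$$

The positive sum $\widetilde S=B+\Gamma$ has $\operatorname{poly}(\ell/\epsilon)$ terms. By (11), $|S-\widetilde S|\le3\kappa\min\{S,\widetilde S\}$. Hence $|\log(\widetilde S/S)|\le3\kappa$, proving (ii).

For (i), use the terms of $(B+\Gamma)(1+P)$, giving value one to those from $\Gamma P$ and zero to the rest. This cache has polynomial size and output $\widetilde A=\Gamma\pi/\widetilde S\in[0,1]$. By (11),

$$|A-\widetilde A|\le\frac{|N-\Gamma\pi|+\widetilde A\,|\widetilde S-S|}{S}\le6\kappa\le\epsilon.$$

*The lower bound.* For $u,u'\in\{0,1\}^\ell$, consider the query $q_{u,u'}=(uu^\top,u'u'^\top)$. Lemma 5 and the estimates above give $S\le2.005$ and $|N-\chi(u,u')|\le.004$ there.

Suppose an $m$-row cache has $\Delta\le.025$ at these queries. Lemma 1 places no condition on the replacement's values, and $K_{.025}<1.222$. Thus

$$|\widehat N-N|\le\widehat S\,|\widehat A-A|+A\,|\widehat S-S|\le(1.222)(2.005)(.025)+(.222)(1.004)<.29.$$

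The matrix $[\widehat N(q_{u,u'})]$ is therefore entrywise within $1/3$ of the set-intersection matrix $[\chi(u,u')]$. Each row of the cache contributes a function of $u$ times a function of $u'$, so this matrix has rank at most $m$.

Every real matrix within entrywise distance $1/3$ of the $2^\ell\times2^\ell$ set-intersection matrix has rank $2^{\Omega(\sqrt\ell)}$ (Razborov, 2003; see also Sherstov, 2011). This proves (iii). ∎
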